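# How dense can the network be? Degree thresholds for bias-aware inference in cluster experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the maximum degree $d$ of a network can be before bias-aware confidence intervals for the global treatment effect lose coverage. We consider $K$ clusters, each at most a constant times the average size, assigned by independent fair coins. Outcomes are bounded, spillovers from neighbors have magnitude at most $\phi$, and the interval uses a variance bound of order at least $1/K$. Viviano et al. (2023) prove coverage when $d=o(K^{1/8})$. For arbitrary valid bias and variance bounds, we prove coverage when $\phi d=o(\sqrt{K/\log K})$, and show that a 95% interval can have 75% coverage when $\phi d$ is of order $\sqrt K$. For intervals that use the worst-case bias, coverage holds when $d=o(K/\log K)$ and can fail when $d=O(K/\log K)$. Our main tool is a general normal approximation: a sum of $[0,1]$-valued functions of $m\ge2$ independent variables, each variable entering at most $k$ functions, is within Wasserstein distance $O(k\log m)$ of the normal law with the same mean and variance.

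## 1 Introduction

Experiments on social networks rarely contain all spillovers within clusters. Friends live in different villages, and users of a platform write to people outside their assigned group. Estimates of the effect of treating everyone are then biased, and outcomes in different clusters are correlated.

One response is a bias-aware confidence interval. The researcher bounds the bias and the standard deviation of the estimator and computes a critical value as if the estimator were normal. Viviano, Lei, Imbens, Karrer, Schrijvers and Shi (2023), henceforth VLIKSS, propose choosing the clusters to make this interval short. Their Theorem 5.1 guarantees coverage when the maximum degree $d$ and the number of clusters $K$ satisfy $d=o(K^{1/8})$. This is demanding: with one hundred million clusters, $K^{1/8}=10$.

We study how far this guarantee extends in the same model, without adding smoothness, anonymity or linearity of spillovers. We obtain three groups of results.

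First, we prove a normal approximation for sums of bounded functions of independent variables. Up to a logarithm, the error is the largest total range of the summands that share one variable. It does not depend on how many variables each summand uses or on how much the summands cancel. For fair coins, we also prove a Bernstein inequality with the variance of the sum itself.

Second, we consider intervals built from arbitrary valid bounds, with a variance bound of order at least $1/K$ as in VLIKSS. Writing $\phi$ for the magnitude of spillovers, coverage holds when $\phi d=o(\sqrt{K/\log K})$ and can fail whenever $\phi d$ is at least of order $\sqrt K$. The exponent $1/8$ therefore improves to $1/2$ and no further. We do not close the remaining factor $\sqrt{\log K}$.

Third, we consider intervals that use the worst-case bias of the clustering. Under the same variance condition, they cover when $d=o(K/\log K)$, although the estimator may then be far from normal. An example shows that this order is sharp, including the logarithm.

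### 1.1 Related literature

**Inference through dependency graphs.** VLIKSS use the bound from Stein's method in Ross (2011). The Berry–Esseen bound of Janisch and Lehéricy (2023) leads to the same exponent $1/8$ here. The cumulant criterion of Janson (1988), applied to interference by Wang, Wang and Zhou (2026), allows $d\le K^{1/4-\epsilon}$. Kuriksha and Hung (2026) also impose a fourth-root condition, in a different design. These arguments use the number of outcomes that share a coin with a given outcome, which grows like $d^2$.

**Read-$k$ families.** A family of functions is read-$k$ if each independent input enters at most $k$ of them. Finner (1992) and Gavinsky, Lovett, Saks and Srinivasan (2015) give tail bounds whose variance proxy can far exceed the variance. The closest result we know is Barvinok's (2024) zero-free disc for the Laplace transform. Its radius is of order $1/(k\sqrt r)$ when each function has $r$ inputs. Central limit theorems based on such discs (Michelen and Sahasrabudhe, 2019) need the standard deviation times the radius to diverge. At variance $1/K$, this route stops at $d=K^{1/3}$. For bounded summands, we replace $\sqrt r$ by the square root of the logarithm of the number of inputs.

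**Dense networks with additional structure.** Li and Wager (2022) and Park and Wager (2026) obtain normality for direct effects on dense networks. They assume anonymous interference and a graph model or graph limit. We assume neither.

**Techniques.** The critical value is that of Armstrong and Kolesár (2018). Following the conditional mean and variance as information arrives is the method of martingale embedding and localization (Eldan, Mikulincer and Zhai, 2020; Chen and Eldan, 2022). The new ingredient is Lemma 3.1. Its proof is inspired by Glaeser's classical inequality, which bounds the slope of a nonnegative function by its value and curvature.

## 2 Setup

There are $n$ units in a fixed undirected network. Unit $i$ has neighbors $\mathcal N_i$, and $d=\max\{1,\max_i|\mathcal N_i|\}$. Potential outcomes $Y_i(\mathbf t)$, $\mathbf t\in\{0,1\}^n$, are non-random. The estimand is
$$\tau=\frac1n\sum_{i=1}^n\big[Y_i(\mathbf 1)-Y_i(\mathbf 0)\big].$$
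Limits are taken along sequences of experiments with $K\to\infty$. Only $\psi,\bar\gamma,\eta$ and $\alpha$, introduced below, are held fixed. Throughout, $\xi$ is standard normal with distribution function $\Phi$.

### 2.1 Outcomes and spillovers

Let $s_i(\mathbf t)$ be the share of $i$'s neighbors whose treatment differs from $t_i$, with $s_i=0$ for isolated units.

**Assumption 1 (Bounded neighborhood spillovers).** Each $Y_i(\mathbf t)$ depends only on $t_i$ and $(t_j)_{j\in\mathcal N_i}$. For some $\phi\le2\psi$,
$$|Y_i(\mathbf t)|\le\psi,\qquad |Y_i(\mathbf t)-Y_i(t_i\mathbf 1)|\le\phi\,s_i(\mathbf t).$$

These are Assumptions 1 and 2 of VLIKSS with outcome range $[-\psi,\psi]$. Like their coverage theorem, our results do not use their local asymptotic condition.

### 2.2 Design and confidence intervals

**Assumption 2 (Cluster design).** The units are partitioned into fixed clusters $c_1,\dots,c_K$ with $|c_k|\le\bar\gamma n/K$. The signs $Z_1,\dots,Z_K$ are independent and uniform on $\{-1,1\}$, and cluster $k$ is treated when $Z_k=1$.

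Let $c(i)$ index the cluster of unit $i$, and write $Y_i$ and $s_i$ for realized values. The estimator is
$$\hat\tau=\frac2n\sum_{i=1}^nZ_{c(i)}Y_i,\qquad\text{with variance }\nu^2.$$
Fix $\alpha\in(0,1/2)$ and let $\chi(b,\sigma)$ be the $1-\alpha$ quantile of $|b+\sigma\xi|$. The bias-aware interval is
$$\mathcal I=\big[\hat\tau-\chi(\bar b,\bar\sigma),\ \hat\tau+\chi(\bar b,\bar\sigma)\big].$$

**Assumption 3 (Valid bounds).** The non-random numbers $\bar b,\bar\sigma$ satisfy $|\mathbb E\hat\tau-\tau|\le\bar b$, $\nu\le\bar\sigma$, and $\bar\sigma^2\ge\eta/K$ for some $\eta>0$ and all large $K$.

Separating the spillovers from the rest of the estimator gives
$$\hat\tau-\tau=L+R,\qquad L=\sum_k\ell_kZ_k,\qquad R=\sum_iR_i,\tag{1}$$
where $\ell_k=n^{-1}\sum_{i\in c_k}[Y_i(\mathbf 1)+Y_i(\mathbf 0)]$ and $R_i=\frac2nZ_{c(i)}[Y_i-Y_i(t_i\mathbf 1)]$. Hence $|\ell_k|\le2\psi\bar\gamma/K$ and $|R_i|\le T_i:=2\phi s_i/n$. In particular, the absolute bias is at most
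$$b^*=\sum_i\mathbb ET_i=\frac\phi n\sum_i\frac{|\{j\in\mathcal N_i:c(j)\ne c(i)\}|}{\max\{1,|\mathcal N_i|\}}.$$
This is the worst-case bias in Lemma 3.1 of VLIKSS.

## 3 Distribution of a sum with shared inputs

In this section, $Z_1,\dots,Z_m$ are independent with arbitrary distributions. Consider a finite sum $S=\sum_iX_i$, where $X_i$ is a function of $(Z_k)_{k\in A_i}$ with values in an interval of length $w_i>0$. We say that $S$ has *load at most* $\Lambda>0$ if
$$\sum_{i:\,k\in A_i}w_i\le\Lambda\qquad\text{for every }k.$$
A read-$k$ sum of $[0,1]$-valued functions has load at most $k$. Fixing the values of some inputs preserves the bound on the load. Write
$$\sigma^2=\operatorname{Var}(S),\qquad H_m=\sum_{j=1}^m\frac1j,\qquad B=\Lambda\sqrt{H_m}.$$

**Lemma 3.1 (Stability of the variance).** *If $S$ has load at most $\Lambda$, then*
$$\sum_{k=1}^m\operatorname{Var}\Big(\mathbb E\big[(S-\mathbb ES)^2\,\big|\,Z_k\big]\Big)\le144\,\Lambda^2\sigma^2.$$

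Appendix A.2 contains the proof. A single term on the left can be of order $\Lambda^2\sigma^2$, and the lemma says that all $m$ terms together are no larger in order. The difficulty is cancellation: $\sigma^2$ may be far below $\Lambda\sum_iw_i$, the quantity that termwise bounds produce. We show that if the left side were too large, the square of a reweighted version of $S$ would have negative expectation under another product measure.

Let $W_1(U,V)$ be the supremum of $|\mathbb Ef(U)-\mathbb Ef(V)|$ over $1$-Lipschitz functions $f$.

**Theorem 3.2 (Normal approximation).** *There are universal constants $C,C'$ such that every sum with load at most $\Lambda$ satisfies*
$$W_1(S-\mathbb ES,\ \sigma\xi)\le C\,B\sqrt{\log(e+\sigma/B)}\le C'\Lambda H_m.$$
*In particular, $(S-\mathbb ES)/\sigma$ is asymptotically standard normal whenever $\sigma/B\to\infty$.*

Appendix A.3 contains the proof. The bound is optimal up to the factor $H_m$. Indeed, $\Lambda$ times a sum of fair Bernoulli variables lies on a lattice of span $\Lambda$, so its distance from the matching normal law is at least of order $\Lambda$.

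**Theorem 3.3 (Bernstein inequality).** *If $S$ has load at most $\Lambda$ and the inputs are fair signs, then for every $y>0$,*
$$\mathbb P\Big(|S-\mathbb ES|>\sigma\sqrt{2y}+34By\Big)\le2e^{-y}.$$

Appendix A.4 contains the proof.

## 4 Coverage of bias-aware intervals

### 4.1 Arbitrary bounds on the bias

The coin $Z_k$ enters the term $\ell_kZ_k$ and at most $(1+d)|c_k|$ of the terms $R_i$. Each $R_i$ lies in an interval of length $4\phi/n$. The sum (1) therefore has load at most
$$\Lambda_K=\bar\gamma\,(4\psi+8\phi d)/K.\tag{2}$$

**Theorem 4.1 (Coverage).** *Let Assumptions 1–3 hold and suppose that $\phi d=o(\sqrt{K/\log K})$. Then*
$$\liminf\mathbb P(\tau\in\mathcal I)\ge1-\alpha.$$
*If also $\nu^2\ge\eta/K$, then $(\hat\tau-\mathbb E\hat\tau)/\nu$ is asymptotically standard normal.*

Appendix A.5 contains the proof. The degree enters only through the product $\phi d$, so weaker spillovers permit proportionally denser networks. The same product governs failure.

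**Theorem 4.2 (Failure at the square root).** *Take $\psi=1$, $\alpha=0.05$, and any sequences with $\phi\le2$, $3\le d\le K-3$ and $\liminf\phi d/\sqrt K>0$. There are experiments with these parameters that satisfy Assumptions 1–3 for some $\eta>0$, with $\bar b=0$ and $\bar\sigma=\nu$, such that*
$$\mathbb P(\tau\in\mathcal I)\to3/4.$$

Appendix A.6 contains the proof, which uses three hubs. Hubs are a known source of non-normality; arXiv:2612.48689 gives a recent example. The content of Theorem 4.1 is that no pattern of overlapping neighborhoods and nonlinear responses lowers this threshold by more than $\sqrt{\log K}$.

### 4.2 The worst-case bound on the bias

In Theorem 4.2 the researcher knows that the bias is zero. A researcher who uses $b^*$ is protected on much denser networks.

**Theorem 4.3 (Coverage with the worst-case bias).** *Let Assumptions 1–3 hold with $\bar b\ge b^*$, and suppose that $d=o(K/\log K)$. Then*
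$$\liminf\mathbb P(\tau\in\mathcal I)\ge1-\alpha.$$

**Theorem 4.4 (Sharpness).** *For every $\alpha\in(0,1/2)$, there are experiments satisfying Assumptions 1–3 with $\psi=1$, $\phi=1/2$, $\bar b=b^*$, $\bar\sigma=\nu\asymp K^{-1/2}$ and $d=O(K/\log K)$, such that*
$$\limsup\mathbb P(\tau\in\mathcal I)<1-\alpha.$$

Appendices A.7 and A.8 contain the proofs. If the actual bias is far below $b^*$, the interval has room to spare. Otherwise, spillovers are close to their upper limit on average, and the shortfall is a nonnegative variable with a small mean. Coverage can fail if this shortfall is correlated with the normal part of the error, because it then lowers the variance by more than it thins the relevant tail. Units can create such a correlation by reacting to rare treatment imbalances among their neighbors. This becomes possible once neighborhoods contain a fraction of order $1/\log K$ of the clusters.

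**Remark 1 (Other designs and estimators).** Theorem 3.2 allows arbitrary independent inputs. It applies to unequal treatment probabilities, and to saturation designs if $Z_k$ collects all assignments in cluster $k$. Fixed weights and fixed covariate adjustments only change the value of the load.

**Remark 2 (Finite samples).** Under Assumptions 1 and 2, with valid bounds $\bar b$ and $\bar\sigma$, Theorem 3.3 shows that
$$\hat\tau\pm\Big[\bar b+\bar\sigma\sqrt{2\log(2/\alpha)}+34\Lambda_K\sqrt{H_K}\log(2/\alpha)\Big]$$
covers with probability at least $1-\alpha$ for every $K$ and every network. We have not optimized the constant.

## 5 Conclusions

The density that bias-aware inference tolerates depends on the bias bound. Under Assumptions 1–3, arbitrary valid bounds are safe until $\phi d$ reaches $\sqrt K$, up to a factor $\sqrt{\log K}$. The worst-case bound is safe until $d$ reaches order $K/\log K$. A researcher who tightens the bias bound using outside information should therefore check the degree condition again.

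Two questions remain open here. We do not know whether the logarithm in Theorems 3.2 and 4.1 can be removed. We also take the variance bound as given, and do not study its estimation at these densities.

## Appendix A: Proofs

In the proofs for Section 3, we rescale so that $\Lambda=1$.

### A.1 Auxiliary lemmas

The first lemma is a form of the variance drop inequality of Madiman and Barron (2007).

**Lemma A.1.** *Suppose $\sum_{i:k\in A_i}w_i\le1$ for all $k$. If $U_i$ is a square-integrable function of $(Z_k)_{k\in A_i}$, then $\operatorname{Var}(\sum_iU_i)\le\sum_i\mathbb EU_i^2/w_i$.*

*Proof.* Let $\Delta_kU=\mathbb E[U\mid Z_1,\dots,Z_k]-\mathbb E[U\mid Z_1,\dots,Z_{k-1}]$. Then $\Delta_kU_i=0$ for $k\notin A_i$. By orthogonality and Cauchy–Schwarz,
$$\operatorname{Var}\Big(\sum_iU_i\Big)=\sum_k\mathbb E\Big(\sum_{i:k\in A_i}\Delta_kU_i\Big)^2\le\sum_{k,i}\frac{\mathbb E(\Delta_kU_i)^2}{w_i}=\sum_i\frac{\operatorname{Var}U_i}{w_i}.\qquad\square$$

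**Lemma A.2.** *Let $z=\Phi^{-1}(1-\alpha)>0$. For $b\ge0$ and $\sigma>0$, we have $\chi(b,\sigma)\ge b+z\sigma$. If $|\beta|\le b<x$ and $0\le v\le\sigma$, then*
$$\mathbb P(|\beta+v\xi|\ge x)\le\mathbb P(|b+\sigma\xi|\ge x).$$

*Proof.* The first claim follows from $|b+\sigma\xi|\ge b+\sigma\xi$. The second is immediate for $v=0$. Otherwise its left side equals $\Phi((\beta-x)/v)+\Phi((-\beta-x)/v)$. This increases in $v$ because both numerators are negative, and differentiation shows that it increases in $|\beta|$. $\square$

### A.2 Proof of Lemma 3.1

Center each $X_i$, so that $\mathbb EX_i=0$ and $|X_i|\le w_i$. Put $S_k=\sum_{i:k\in A_i}X_i$. Then $|S_k|\le1$, and $S-S_k$ is independent of $Z_k$.

Let $\pi_kU=\mathbb E[U\mid Z_k]-\mathbb EU$. Since $S^2=2SS_k-S_k^2+(S-S_k)^2$,
$$\pi_k(S^2)=2g_k-h_k,\qquad g_k=\pi_k(SS_k),\quad h_k=\pi_k(S_k^2).\tag{3}$$

For a family $u=(u_k)$ of bounded, centered functions $u_k(Z_k)$, define
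$$\|u\|^2=\sum_k\mathbb Eu_k^2,\qquad G_A=\sum_{k\in A}u_k,\qquad\rho(A)=\mathbb EG_A^2=\sum_{k\in A}\mathbb Eu_k^2.$$
The load bound gives
$$\sum_iw_i\rho(A_i)\le\|u\|^2,\qquad\sum_jw_j\rho(A_i\cap A_j)\le\rho(A_i).\tag{4}$$

**The first component.** By Cauchy–Schwarz, Lemma A.1 and (4),
$$\sum_k\mathbb E[u_kg_k]=\operatorname{Cov}\Big(S,\sum_iX_iG_{A_i}\Big)\le\sigma\Big(\sum_iw_i\rho(A_i)\Big)^{1/2}\le\sigma\|u\|.$$
Taking $u=g$ yields $\|g\|\le\sigma$.

**The second component.** We claim that whenever $|u_k|\le1/2$ for all $k$,
$$\sum_k\mathbb E[u_kh_k]=\sum_{i,j}\mathbb E\big[X_iX_jG_{A_i\cap A_j}\big]\le2\sigma^2+12\|u\|^2.\tag{5}$$
The equality follows by expanding $S_k^2$. For the inequality, call $i$ *heavy* if $\rho(A_i)>1$ and *light* otherwise.

**Pairs with a heavy index.** The variable $X_jG_{A_i\cap A_j}$ depends only on inputs in $A_j$. For heavy $i$ and any set $J$ of indices, Lemma A.1 and (4) therefore give
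$$\Big|\operatorname{Cov}\Big(X_i,\sum_{j\in J}X_jG_{A_i\cap A_j}\Big)\Big|\le w_i\sqrt{\rho(A_i)}\le w_i\rho(A_i).$$
Apply this once with $J$ the set of all indices and once with $J$ the set of light indices. Pairs with at least one heavy index then contribute at most $2\|u\|^2$ to (5).

By Lemma A.1, the sum of the heavy $X_i$ has variance at most $\sum_{\text{heavy}}w_i\le\|u\|^2$. The sum $S_\circ$ of the light $X_i$ thus satisfies
$$\mathbb ES_\circ^2\le2\sigma^2+2\|u\|^2.\tag{6}$$

**Light pairs.** Put $\mathcal E_A=\prod_{k\in A}(1+u_k)>0$, and let $\mathcal E$ be the product over all inputs. Then
$$0\le\mathbb E\Big[\mathcal E\Big(\sum_{i\text{ light}}\frac{X_i}{\mathcal E_{A_i}}\Big)^2\Big]=\sum_{i,j\text{ light}}\mathbb E\Big[\frac{X_iX_j}{\mathcal E_{A_i\cap A_j}}\Big].\tag{7}$$
To verify the equality, write $\mathcal E/(\mathcal E_{A_i}\mathcal E_{A_j})=\mathcal E_{(A_i\cup A_j)^c}/\mathcal E_{A_i\cap A_j}$. The numerator has mean one and is independent of the other factors in the $(i,j)$ term.

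We next show that
$$\mathbb E\big|\mathcal E_A^{-1}-1+G_A\big|\le8\rho(A)\qquad\text{if }\rho(A)\le1.\tag{8}$$
Write $\rho=\rho(A)$ and $(1+u_k)^{-1}=1-u_k+r_k$, where $0\le r_k\le2u_k^2$. The difference $\mathcal E_A^{-1}-\prod_{k\in A}(1-u_k)$ is nonnegative, and its mean is
$$\prod_{k\in A}(1+\mathbb Er_k)-1\le e^{2\rho}-1\le7\rho.$$
By orthogonality, $\prod_{k\in A}(1-u_k)-1+G_A$ has second moment
$$\prod_{k\in A}(1+\mathbb Eu_k^2)-1-\rho\le e^\rho-1-\rho\le\rho^2.$$
These two bounds give (8).

Substituting (8) into (7), and using (4) and (6),
$$\sum_{i,j\text{ light}}\mathbb E\big[X_iX_jG_{A_i\cap A_j}\big]\le\mathbb ES_\circ^2+8\sum_{i,j}w_iw_j\rho(A_i\cap A_j)\le2\sigma^2+10\|u\|^2.$$
Adding the pairs with a heavy index proves (5).

**Conclusion.** Since $|h_k|\le1$, we may take $u=h/24$ in (5). This gives $\|h\|^2/24\le2\sigma^2+\|h\|^2/48$, so $\|h\|\le10\sigma$. By (3), the sum in the lemma equals $\|2g-h\|^2\le144\sigma^2$. $\square$

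### A.3 Proof of Theorem 3.2

Write $H=H_m$, and let $C$ denote universal constants. Reveal the inputs one at a time, in a uniformly random order that is independent of their values.

**One step.** Condition on the past when $N$ inputs remain. Let $x$ and $v$ be the conditional mean and variance of $S$. If input $k$ comes next, they become $x+a$ and $v+\delta$, where
$$a=\pi_kS,\qquad q=\pi_k\big((S-x)^2\big),\qquad\delta=q-a^2,$$
and $\pi_k$ refers to the conditional law. The conditioned sum still has load at most one. Averaging over $k$ and $Z_k$, and using Lemma 3.1,
$$|a|\le1,\qquad\mathbb Ea=\mathbb Eq=0,\qquad\mathbb Eq^2\le144v/N.\tag{9}$$

The summands involving $Z_k$ have total range at most one, hence standard deviation at most $1/2$ both before and after the step. The law of the sum of the other terms does not change. Thus $|\sqrt{v+\delta}-\sqrt v|\le1$. As $H\ge1$, the ratio of $v+\delta+H$ to $\bar v:=v+H$ lies in $[1/4,4]$.

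**Expansion.** For a $1$-Lipschitz function $f$, set $U(x,v)=\mathbb Ef(x+\sqrt{v+H}\,\xi)$. Then $U_v=U_{xx}/2$, and differentiating the normal density gives
$$|U_{xxx}|\le C/\bar v,\qquad|U_{xxxx}|\le C/\bar v^{3/2}.$$
Expanding first in $v$ and then in $x$,
$$U(x+a,v+\delta)-U(x,v)=aU_x+qU_v+O\Big(\frac{|a|^3+|a\delta|}{\bar v}+\frac{\delta^2}{\bar v^{3/2}}\Big).$$
The first two terms have conditional mean zero. Because $|a|\le1$ and $\bar v\ge H\ge1$, the remainder is bounded in absolute value by
$$C\,\frac{a^2+|aq|+q^2/\sqrt H}{\bar v}.$$

**Summing over the steps.** Let $I=\mathbb E\sum a^2/\bar v$ and $J=\mathbb E\sum q^2/\bar v$, with sums over all $m$ steps. By (9), $J\le144H$. The inequality $\log(\bar v+\delta)-\log\bar v\le(q-a^2)/\bar v$ telescopes to
$$I\le\log(1+\sigma^2/H).$$

The pair $(x,v)$ starts at $(\mathbb ES,\sigma^2)$ and ends at $(S,0)$. Removing the added variance $H$ costs at most $\sqrt H$ at each end. By Cauchy–Schwarz,
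$$|\mathbb Ef(S)-\mathbb Ef(\mathbb ES+\sigma\xi)|\le2\sqrt H+C\big(I+\sqrt{IJ}+J/\sqrt H\big).$$
Finally, $|a|\le1$ implies $\sigma^2\le m$, so $I\le\log(1+m)\le H$. The right side is therefore at most $C\sqrt{H(1+I)}$. Both bounds in the theorem follow. $\square$

### A.4 Proof of Theorem 3.3

Fix $t\ne0$ with $\kappa:=17|t|\sqrt{H_m}\le1/2$. For $0\le N\le m$, define
$$\theta_N=\frac{t^2}2\Big(1+\kappa+\kappa\frac{H_N}{H_m}\Big),\qquad H_0=0.$$
We show by induction that every centered sum with $N$ fair signs as inputs, load at most one and variance $v$ satisfies $\log\mathbb Ee^{tS}\le\theta_Nv$. This is clear for $N=0$.

For $N\ge1$, Lemma 3.1 provides an index $k$ such that $\pi_k(S^2)=qZ_k$ for a constant $q$ with $q^2\le144v/N$. Write $\pi_kS=aZ_k$, so that $\operatorname{Var}(S\mid Z_k)=v+qZ_k-a^2$. Apply the induction hypothesis conditionally on $Z_k$, with $\theta=\theta_{N-1}$:
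$$\log\mathbb Ee^{tS}\le\theta v-\theta a^2+\log\cosh(ta+\theta q)\le\theta v+\frac{\theta^3q^2}{2\theta-t^2}.$$
The last step uses $\log\cosh y\le y^2/2$ and maximizes over $a$.

Since $\theta\le t^2$ and $2\theta-t^2\ge\kappa t^2$, the final term is at most
$$\frac{144t^4v}{\kappa N}\le\frac{t^2\kappa v}{2NH_m}=(\theta_N-\theta_{N-1})v.$$
This completes the induction. Hence
$$\log\mathbb Ee^{t(S-\mathbb ES)}\le\frac{t^2\sigma^2}{2(1-34B|t|)}\qquad\text{for }34B|t|<1.$$
The tail bound is the standard sub-gamma consequence of this inequality (Boucheron, Lugosi and Massart, 2013, Section 2.4). $\square$

### A.5 Proof of Theorem 4.1

By (2) and the hypotheses, $\Lambda_K\sqrt{H_K}=o(K^{-1/2})=o(\bar\sigma)$. Since $\nu\le\bar\sigma$, Theorem 3.2 gives
$$W_1(\hat\tau-\tau,\ \beta+\nu\xi)=o(\bar\sigma),\qquad\beta=\mathbb E\hat\tau-\tau.$$

Fix $\epsilon\in(0,z)$ and write $\chi=\chi(\bar b,\bar\sigma)$. Use a piecewise linear test function that is zero for $|y|\le\chi-\epsilon\bar\sigma$ and one for $|y|\ge\chi$. Together with Lemma A.2, this gives
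$$\mathbb P(\tau\notin\mathcal I)\le\mathbb P\big(|\bar b+\bar\sigma\xi|\ge\chi-\epsilon\bar\sigma\big)+o(1)\le\alpha+\epsilon+o(1).$$
Let $\epsilon\downarrow0$. Asymptotic normality follows from the Wasserstein bound with $\bar\sigma=\nu$. $\square$

### A.6 Proof of Theorem 4.2

Take $n=K$ and singleton clusters. Join each of units $1,2,3$ to the same $d$ other units, called leaves, and add no other edges. Let $f=Z_1\,1\{Z_2=Z_3=1\}$. Give each leaf the outcome
$$Y_i=\frac\phi3\,Z_i\,1\{Z_i\ne Z_1\}\,f,$$
and give all other units outcome zero. If $Z_i\ne Z_1$ then $s_i\ge1/3$, so Assumption 1 holds and $\tau=0$.

Let $N$ count the leaves with $Z_i\ne Z_1$. It is Binomial$(d,1/2)$ and independent of $f$, and $\hat\tau=2\phi fN/(3K)$. As $\mathbb Ef=0$ and $\mathbb Ef^2=1/4$, the estimator is unbiased and
$$\nu=\frac{\phi\sqrt{\mathbb EN^2}}{3K}\ge\frac{\phi d}{6K}.$$
Assumption 3 therefore holds.

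Since $d\to\infty$, we have $|\hat\tau|/\nu=2|f|+o_p(1)$. The interval covers exactly when $|\hat\tau|/\nu\le\Phi^{-1}(0.975)<2$. Its coverage tends to $\mathbb P(f=0)=3/4$. $\square$

### A.7 Proof of Theorem 4.3

We may take $\bar b=b^*$, because $\chi$ increases in its first argument. Changing the sign of all outcomes if needed, we may assume $\mathbb ER\ge0$. It suffices to show that every subsequence has a further subsequence along which the claim holds. Constants below may depend on $\psi,\bar\gamma,\eta$.

**Decomposition.** For $k\ne l$, let
$$\omega_{kl}=\frac1n\sum_{i\in c_k}\frac{|\mathcal N_i\cap c_l|}{\max\{1,|\mathcal N_i|\}},$$
and set $\omega_{kk}=0$. The row sums of $\omega$ are at most $\bar\gamma/K$, and its column sums are at most $\bar\gamma d/K$. We have
$$\sum_iT_i=b^*+Q,\qquad Q=-\phi\sum_{k,l}\omega_{kl}Z_kZ_l,\qquad\operatorname{Var}Q\le\frac{2\bar\gamma\phi b^*}K.\tag{10}$$

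Set $M=L+Q$, $F_i=T_i-R_i$ and $F=\sum_iF_i$. Then
$$\hat\tau-\tau=b^*+M-F,\qquad0\le F_i\le4\phi/n,\qquad\operatorname{Var}M=O(1/K).$$
Both $F_i$ and $R_i$ depend only on a set $A_i$ of at most $d+1$ coins.

If $\mathbb EF/\bar\sigma\to\infty$, noncoverage requires $|\hat\tau-\mathbb E\hat\tau|>\mathbb EF$. Its probability tends to zero by Chebyshev's inequality. From now on, assume $\mathbb EF=O(\bar\sigma)$.

**The variance of $M$.** Let $M_A=\mathbb E[M\mid(Z_k)_{k\in A}]$. It is the average, over all subsets $J\subseteq A$, of
$$\sum_{k\in J}Z_k\Big(2\ell_k-4\phi\sum_{l\in A\setminus J}\omega_{kl}Z_l\Big).$$
The coefficients in parentheses are $O(1/K)$ and are independent of $(Z_k)_{k\in J}$. Jensen's inequality and $\cosh y\le e^{y^2/2}$ give
$$\mathbb Ee^{tM_{A_i}}\le e^{t^2r^2/2},\qquad r=C\sqrt d/K.$$

Take $x=r\sqrt{2\log K}$, which is $o(K^{-1/2})$ by the degree condition. Integrating the sub-Gaussian tail gives $\mathbb E(M_{A_i}-x)_+\le2r/K$. Because $F_i\ge0$,
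$$\operatorname{Cov}(M,F)=\sum_i\mathbb E[M_{A_i}F_i]\le x\,\mathbb EF+8\phi r/K=o(\bar\sigma^2).$$
Since $\nu^2\ge\operatorname{Var}M-2\operatorname{Cov}(M,F)$, and $L$ and $Q$ are uncorrelated,
$$\operatorname{Var}L\le\operatorname{Var}M\le(1+o(1))\bar\sigma^2.\tag{11}$$

**Case 1: $b^*/\bar\sigma\to\infty$.** Chebyshev's inequality gives $\mathbb P(\hat\tau-\tau<-\chi(b^*,\bar\sigma))\to0$. By Lemma A.2 and $F\ge0$, the other tail is at most $\mathbb P(M>z\bar\sigma)$. This vanishes if $K\operatorname{Var}M\to0$. Otherwise we may assume $\operatorname{Var}M\asymp1/K$, and by (11) it suffices to show that $M$ is asymptotically normal.

The row and column bounds give $\|\omega\|_{\mathrm{op}}\le\bar\gamma\sqrt d/K=o(K^{-1/2})$. The influence of each coin is therefore
$$\ell_k^2+\phi^2\sum_l(\omega_{kl}+\omega_{lk})^2=o(1/K),$$
uniformly in $k$.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1). For multilinear polynomials of bounded degree and unit variance whose largest influence tends to zero, replacing fair signs by independent standard normals changes the distribution function by $o(1)$ uniformly.

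After this replacement and a rotation, $M$ becomes $\sum_k[\ell_k'\xi_k+\lambda_k(\xi_k^2-1)]$ with $\max_k|\lambda_k|=o(K^{-1/2})$. For $t=O(\sqrt K)$, its log-Laplace transform is
$$\tfrac12t^2\operatorname{Var}(M)\big(1+O(|t|\max_k|\lambda_k|)\big).$$
This proves normality.

**Case 2: $b^*/\bar\sigma\to b_\infty<\infty$.** By (10), $Q=o_p(\bar\sigma)$, so $|R|\le b^*+o_p(\bar\sigma)$. We also have $\sum_i\|R_i\|_\infty\le2b^*$. Pass to a subsequence along which $(L,R)/\bar\sigma$ converges in law to $(L_\infty,R_\infty)$. Then $|R_\infty|\le b_\infty$. By Lindeberg's theorem and (11), $L_\infty$ is centered normal with variance at most one.

Fix a positive integer $j$. A product $R_{i_1}\cdots R_{i_j}$ depends on at most $j(d+1)$ coins. Deleting these coins from $L/\bar\sigma$ makes it independent of the product, and changes it by $O(\sqrt{jd/K})$ in $L^2$. Summing over products, for each fixed $t$,
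$$\Big|\operatorname{Cov}\big(e^{\mathrm itL/\bar\sigma},(R/\bar\sigma)^j\big)\Big|\le C|t|\sqrt{jd/K}\,(2b^*/\bar\sigma)^j\to0.$$
As $R/\bar\sigma$ is uniformly bounded, $L_\infty$ and $R_\infty$ are independent. Conditioning on $R_\infty$ and using Lemma A.2,
$$\limsup\mathbb P(\tau\notin\mathcal I)\le\mathbb P\big(|L_\infty+R_\infty|\ge\chi(b_\infty,1)\big)\le\alpha.\qquad\square$$

### A.8 Proof of Theorem 4.4

With $z=\Phi^{-1}(1-\alpha)$, fix $a>0$ large enough that
$$\kappa:=\tfrac12\big(az-e^{az-a^2/2}\big)>0.$$
Take $n=K$ large and singleton clusters. Put $p=10a^2/\log K$ and $u=a/(p\sqrt K)$. Then $u\to0$ and $Kpu^2=0.1\log K$.

**The network.** Draw independent sets $J_1,\dots,J_K\subseteq\{1,\dots,K\}$, including each element independently with probability $p$. Join distinct units $i,j$ if $j\in J_i$ or $i\in J_j$. Define
$$\mathcal E_i=\prod_{k\in J_i}(1+uZ_k),\qquad\tilde{\mathcal E}_i=\min\{\mathcal E_i,K^{0.4}\},\qquad\mathcal E_*=\prod_{k=1}^K\Big(1+\frac{aZ_k}{\sqrt K}\Big).$$

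Given the coins, the $\mathcal E_i$ are independent with mean $\mathcal E_*$. Averaging over sets and coins,
$$\mathbb E\mathcal E_i^2=(1+pu^2)^K\le K^{0.1},\qquad\mathbb E\mathcal E_i^4=(1+6pu^2+pu^4)^K\le K^{0.7}.$$
The first bound gives $\mathbb E(K^{-1}\sum_i\mathcal E_i-\mathcal E_*)^2\le K^{-0.9}$. The second gives $\mathbb E(\mathcal E_i-\tilde{\mathcal E}_i)^2\le K^{-0.1}$.

By the Chernoff bound, all degrees lie in $[pK,3pK]$ with probability tending to one. We can therefore fix the sets so that the degrees lie in this range and
$$\frac1K\sum_i\tilde{\mathcal E}_i-\mathcal E_*\to0\quad\text{in }L^2\text{ over the coins}.\tag{12}$$
In particular, $d=O(K/\log K)$.

**The outcomes.** For a small constant $\epsilon>0$, let
$$Y_i=\frac12+\frac12Z_is_i\Big(1-\frac{2\epsilon\tilde{\mathcal E}_i}{\sqrt K}\Big).$$
For large $K$ the term in parentheses lies in $[0,1]$. Also $J_i\subseteq\mathcal N_i\cup\{i\}$. Assumption 1 thus holds with $\psi=1$ and $\phi=1/2$, and we have $\tau=0$ and $b^*=1/2$.

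With $G=K^{-1/2}\sum_iZ_i$,
$$\sqrt K\Big(\hat\tau-\frac12\Big)=G+\sqrt K\Big(\frac1K\sum_is_i-\frac12\Big)-\frac\epsilon K\sum_i2s_i\tilde{\mathcal E}_i.$$
The variable $K^{-1}\sum_is_i-1/2$ is a linear combination of the products $Z_iZ_j$ over edges. Its coefficients have absolute values at most $1/(pK^2)$, summing to $1/2$. Its variance is therefore $o(1/K)$. Moreover,
$$\|(2s_i-1)\tilde{\mathcal E}_i\|_2\le K^{0.4}/\sqrt{pK}\to0.$$
By (12),
$$\sqrt K(\hat\tau-1/2)-(G-\epsilon\mathcal E_*)\to0\quad\text{in }L^2.$$

Now $\log\mathcal E_*=aG-a^2/2+o(1)$, $\operatorname{Cov}(G,\mathcal E_*)=a$ and $\operatorname{Var}\mathcal E_*\to e^{a^2}-1$. Hence $\sqrt K(\hat\tau-1/2)$ converges in law to $f_\epsilon(\xi)$, and $K\nu^2\to v_\epsilon^2$, where
$$f_\epsilon(y)=y-\epsilon e^{ay-a^2/2},\qquad v_\epsilon^2=1-2a\epsilon+\epsilon^2(e^{a^2}-1).$$
Assumption 3 holds with $\bar b=b^*$ and $\bar\sigma=\nu$.

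**Coverage.** Since $b^*/\nu\to\infty$, we have $\chi(b^*,\nu)=1/2+(z+o(1))\nu$. Thus
$$\liminf\mathbb P(\tau\notin\mathcal I)\ge\mathbb P\big(f_\epsilon(\xi)>zv_\epsilon\big).$$
As $\epsilon\downarrow0$,
$$f_\epsilon(z-\kappa\epsilon)-zv_\epsilon=\kappa\epsilon+O(\epsilon^2),\qquad f_\epsilon\big(a^{-1}\log(1/\epsilon)\big)\to\infty.$$
For small $\epsilon$, concavity shows that $f_\epsilon>zv_\epsilon$ between these two points. The normal tail beyond $a^{-1}\log(1/\epsilon)$ is $o(\epsilon)$. Therefore
$$\mathbb P\big(f_\epsilon(\xi)>zv_\epsilon\big)\ge\alpha+\kappa\Phi'(z)\epsilon+o(\epsilon),$$
which exceeds $\alpha$ for a sufficiently small fixed $\epsilon$. $\square$
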